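\documentclass[letterpaper,10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sX}{{\mathsf X}}
\newcommand{\sY}{{\mathsf Y}}
\newcommand{\sZ}{{\mathsf Z}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{On local quantum filters for strongly interacting lattice systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

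\begin{document}
\maketitle

\begin{abstract}
We consider a lattice of finite-dimensional quantum systems with a finite-range Hamiltonian, on-site dissipation and on-site diffusive measurements. The couplings need not be weak, and the measurements need not be strong or efficient. We prove that a filter which simulates only a cube of side $\ell$, and reads only the detectors of this cube, predicts their signals almost as well as the conditional state of the whole lattice. The mean-square difference is $O(1/\ell)$, on average over the cube and over a time $T\geq\ell$. For translation-invariant models satisfying an algebraic observability condition, the same data determine the reduced conditional states of regions of a fixed shape, in the same average sense, up to a negative power of $\ell$. These bounds are independent of the size of the lattice and of the initial state, and they tolerate errors of size $1/\ell$ in all the couplings. As an application, in the monitored mixed-field Ising model with generic fields, the space-time mean of the entropy of any finite region has a thermodynamic limit, which is H\"older continuous at every positive measurement rate.
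\end{abstract}

\section{Introduction}

A quantum filter estimates the state of a continuously measured system from the measurement record. Amini, Mirrahimi and Rouchon~\cite{AMR} proved that the fidelity between the true state and a wrongly initialized filter is a sub-martingale (see also~\cite{APR}), and asked when the filter converges. Convergence is known for absolutely continuous initial states under observability~\cite{vH} or purification~\cite{ABP}, with an exponential rate in the second case~\cite{BAGG}.

These results concern a fixed system, and they say little about a large lattice. The filter is then a matrix of exponential size. Its initial fidelity is typically exponentially small, and the time needed for convergence is expected to be exponentially long on the weak-measurement side of a measurement-induced transition~\cite{LCF,SRN,GH}. Moreover, a small error in each coupling is a large error in the Hamiltonian. The same obstacles appear in experiments as the postselection problem: to measure a nonlinear function of the conditional state, one must either reproduce a record or have a good filter~\cite{GA}. Exact model reduction~\cite{GPT} helps when the model has a special algebraic structure. We know of no error bound for quantum filters on a lattice that is uniform in the size and in the time horizon at arbitrary coupling strength.

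\medskip

We show that these obstacles disappear when one asks only for local properties of the conditional state, on average in space and time. Throughout, the sites interact through a finite-range Hamiltonian, while dissipation and measurement act on single sites.

Our filter keeps a region $B$ and replaces each interaction crossing its boundary by a dephasing term. Whatever the rest of the lattice does, the squared error on the measured signals accumulates at a rate proportional to the boundary of $B$, and not to its volume (Theorem~\ref{thm:signal}). For a translation-invariant model, we then recover every local operator in the observable space of~\cite{vH} (Theorem~\ref{thm:state}). For a region whose operators all lie in this space, there are two consequences. First, the usual filter, started from the mean of a random initial state, converges in local fidelity at a rate independent of the size (Theorem~\ref{thm:usual}). Second, trajectory averages of nonlinear functions of the reduced state are approximated by \emph{linear} functions of the unconditioned state (Theorem~\ref{thm:linear}). They therefore cannot jump as the couplings vary unless the unconditioned state does. In this local sense, a transition induced only by conditioning is not of first order.

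\medskip

The closest earlier work is classical. Clark, Ocone and Coumarbatch~\cite{COC} bounded the error of a wrongly initialized filter on the measured signal by a relative entropy. Boyen and Koller~\cite{BK} analyzed factorized filters by relative entropy under a mixing assumption. Rebeschini and van Handel obtained dimension-free bounds for block filters under a strong mixing condition~\cite{RvH1}, and a qualitative stability theorem for translation-invariant models in continuous time~\cite[Section 4.3]{RvH2}. On the quantum side, entropy inequalities for continuous measurements are studied in~\cite{BL}. The idea that a boundary limits the flow of entropy is familiar from bounds on entangling rates~\cite{VMV}.

\medskip

Section~\ref{sec:main} describes the model and states the results. Sections~\ref{sec:signal}, \ref{sec:state} and~\ref{sec:cons} contain the proofs. Section~\ref{sec:ex} checks observability in two families of models, and Section~\ref{sec:end} discusses the limits of the results.

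\section{Main results}\label{sec:main}

Let $V$ be a finite subset of $\ZZ^d$, with a copy of $\CC^q$ at each site. Distances are taken in the supremum norm, and $\rho^A$ denotes the reduction of a state $\rho$ to $A\subset V$. The conditional state $\rho_t$ and the record $y_t$ obey
\begin{equation}\label{eq:sme}
d\rho_t=\LL(\rho_t)\,dt+\sum_\mu\Lambda_\mu(\rho_t)\,dW^\mu_t,\qquad dy^\mu_t=m_\mu(\rho_t)\,dt+dW^\mu_t,
\end{equation}
where
\begin{itemize}
\item the $W^\mu$ are independent Wiener processes;
\item $\LL=-i[H,\cdot\,]+\sum_\mu\DD_{L_\mu}+\sum_\nu\DD_{L'_\nu}$, with $\DD_L(\rho)=L\rho L^\dag-\frac12\{L^\dag L,\rho\}$;
\item $\MM_\mu(\rho)=L_\mu\rho+\rho L_\mu^\dag$, $m_\mu(\rho)=\Tr\MM_\mu(\rho)$ and $\Lambda_\mu(\rho)=\MM_\mu(\rho)-m_\mu(\rho)\rho$;
\item each of the finitely many operators $L_\mu$, $L'_\nu$ acts on one site, and we write $\mu\in B$ or $\nu\in B$ when this site lies in $B$;
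\item $H=\sum_a c_aP_a$, where $c_a$ is real and $P_a$ is a tensor product of Hermitian unitary matrices over a set of sites $S_a$.
\end{itemize}
For qubits the $P_a$ can be taken to be Pauli strings. For any $q$, every interaction has such an expansion, since Hermitian unitaries span the Hermitian matrices. A detector of efficiency $\eta$ corresponds to a pair $L_\mu=\sqrt\eta\,L$, $L'_\nu=\sqrt{1-\eta}\,L$.

The \emph{usual filter} is the solution of
\begin{equation}\label{eq:usual}
d\widehat\rho_t=\LL(\widehat\rho_t)\,dt+\sum_\mu\Lambda_\mu(\widehat\rho_t)\big(dy^\mu_t-m_\mu(\widehat\rho_t)\,dt\big).
\end{equation}
We compare states by the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ and the relative entropy $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$.

\subsection*{The local filter}

Fix $B\subset V$. For each term with $S_a\cap B\neq\emptyset$, choose an estimate $\widehat c_a$ and a tolerance $\kappa_a$ such that
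\begin{equation}\label{eq:tol}
|c_a-\widehat c_a|\leq\kappa_a,\qquad \widehat c_a=0\ \text{ if } S_a\not\subset B .
\end{equation}
Let $P_a^B$ be the part of the tensor product $P_a$ that lies in $B$. On states of $B$, define
\[
\LL_B(\sigma)=\sum_{a:\,S_a\cap B\neq\emptyset}\Big(-i\widehat c_a[P^B_a,\sigma]+\kappa_a\big(P_a^B\sigma P_a^B-\sigma\big)\Big)
+\sum_{\mu\in B}\DD_{L_\mu}(\sigma)+\sum_{\nu\in B}\DD_{L'_\nu}(\sigma).
\]
The \emph{local filter} is the solution of
\begin{equation}\label{eq:local}
d\sigma_t=\LL_B(\sigma_t)\,dt+\sum_{\mu\in B}\Lambda_\mu(\sigma_t)\big(dy^\mu_t-m_\mu(\sigma_t)\,dt\big),\qquad\sigma_0=q^{-|B|}\,\II .
\end{equation}

\begin{thm}\label{thm:signal}
Assume~\eqref{eq:tol}. For every initial state $\rho_0$ and every $T>0$,
\[
\int_0^T\sum_{\mu\in B}\EE\big(m_\mu(\rho_t)-m_\mu(\sigma_t)\big)^2dt\ \leq\ 4|B|\log q+8T\sum_{a:\,S_a\cap B\neq\emptyset}\kappa_a .
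\]
\end{thm}

Here $\rho_t$ uses the exact Hamiltonian, the exact initial state and all the detectors of $V$. If the couplings inside $B$ are known, only the terms crossing the boundary contribute to the last sum.

\subsection*{Reduced states}

From now on we fix a \emph{nominal model}. This is a translation-invariant family $(L_\mu,L'_\nu,P_a,c_a^0)$ on $\ZZ^d$, with finitely many members meeting each site, and with all $S_a$ of diameter at most $R$, where $R\geq1$. A system on $V$ is \emph{$\varepsilon$-close} to it if it has the nominal operators $L_\mu,L'_\nu,P_a$ supported in $V$, and $|c_a-c^0_a|\leq\varepsilon$ for these terms. We put $c_a=0$ for the terms that leave $V$.

Let $\LL_0^*$ be the nominal generator in the Heisenberg picture, and let $\MM_\mu^*(X)=L_\mu^\dag X+XL_\mu$. Both preserve the class of finitely supported operators. Following~\cite{vH}, let $\OO_k$ be the real span of the operators obtained by applying at most $k$ of the maps $\LL_0^*,\MM_\mu^*$ to $\II$. A finite set $A$ is \emph{observable at order $k$} if $\OO_k$ contains every Hermitian operator supported in $A$. We always take $k\geq1$ and put
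\[
\theta=\frac1{4k+1}.
\]
The translate of an operator $O$ by $x$ is written $O_x$. For a cube $B$ with $B_A=\{x:A+x\subset B\}$ nonempty, we use the space-time mean
\[
\av{g_{x,t}}_{B,T}=\frac1{|B_A|\,T}\sum_{x\in B_A}\int_0^T\EE(g_{x,t})\,dt .
\]
Constants denoted by $C$ depend only on the nominal model and on the fixed data $A$, $k$, $O$, $f$ of the statement. They never depend on $V$, $\ell$, $T$ or the initial states.

\begin{thm}\label{thm:state}
Let $O\in\OO_k$ be supported in $A$, and let $B$ be a cube of side $\ell$. There are estimates $\check o_{x,t}$, built from the nominal model and the record of $B$ up to time $t$, such that
\begin{equation}\label{eq:obs}
\av{\big(\Tr(O_x\rho_t)-\check o_{x,t}\big)^2}_{B,T}\leq C\ell^{-\theta}
\end{equation}
for every $V\supset B$, every $\ell^{-1}$-close system on $V$, every $\rho_0$ and every $T\geq\ell$. If $A$ is observable at order $k$, there are states $\check\rho_{x,t}$, built from the same data, such that under the same conditions
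\begin{equation}\label{eq:red}
\av{\|\rho_t^{A+x}-\check\rho_{x,t}\|_2^2}_{B,T}\leq C\ell^{-\theta},\qquad
\av{1-F(\rho_t^{A+x},\check\rho_{x,t})}_{B,T}\leq C\ell^{-\theta/2}.
\end{equation}
\end{thm}

The estimates are obtained from the local filter by the convex minimization~\eqref{eq:prox} below. The side $\ell$ needed for a given accuracy does not depend on $V$. Covering a large cube $V$ by such cubes thus gives a filter whose size is linear in $|V|$.

The next result is a local answer to the question of~\cite{AMR}.

\begin{thm}\label{thm:usual}
Let $A$ be observable at order $k$, let the system on $V$ have the nominal couplings, and let $\widehat\rho_t$ solve~\eqref{eq:usual}. Let $B\subset V$ be a cube of side $\ell$, let $T\geq\ell$, and put $\Delta=\av{1-F(\rho_t^{A+x},\widehat\rho_t^{\,A+x})}_{B,T}$.
\begin{itemize}
\item[(i)] If $\rho_0$ is random with mean $\widehat\rho_0$, and the expectation includes this randomness, then $\Delta\leq C\ell^{-\theta/2}$.
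\item[(ii)] For any fixed $\rho_0$ and $\widehat\rho_0$, we have $\Delta\leq C\big(\ell^{-\theta}+\ell\,D(\rho_0\|\widehat\rho_0)/T\big)^{1/2}$.
\end{itemize}
\end{thm}

For example, (i) applies when $\widehat\rho_0$ is maximally mixed and $\rho_0$ is drawn uniformly from any orthonormal basis, however entangled.

\subsection*{Nonlinear averages}

\begin{thm}\label{thm:linear}
Let $A$ be observable at order $k$, and let $f$ be a real $\alpha$-H\"older function on the states of $A$, with $0<\alpha\leq1$. There is a constant $K$ with the following property. For each cube $B$ of side $\ell$ there is a Hermitian operator $X_\ell$, supported in the $K\ell$-neighborhood $B^+$ of $B$, such that $\|X_\ell\|\leq\sup|f|$ and
\[
\Big|\av{f(\rho_t^{A+x})}_{B,\ell}-\Tr(X_\ell\,\rho_0)\Big|\leq C\ell^{-\alpha\theta/2}
\]
for every $V\supset B^+$, every $\ell^{-d-2}$-close system on $V$ and every $\rho_0$.
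\end{thm}

A \emph{thermodynamic sequence} for a translation-invariant model consists of cubes $V_j$ with sides tending to infinity, times $T_j\to\infty$, and arbitrary initial states. It has \emph{mean state} $\omega$ if $\av{\Tr(X_x\rho_t)}_{V_j,T_j}\to\omega(X)$ for every finitely supported $X$, the mean being over the translates that fit in $V_j$. This condition involves only the unconditioned state $\EE\rho_t=e^{t\LL}\rho_0$. By compactness it always holds along a subsequence.

\begin{cor}\label{cor:thermo}
Let $A$ and $f$ be as in Theorem~\ref{thm:linear}. Along a thermodynamic sequence of the nominal model with mean state $\omega$, the mean $\av{f(\rho_t^{A+x})}_{V_j,T_j}$ converges to $\lim_\ell\omega(X_\ell)$.

Suppose also that translation-invariant couplings $c^{(n)}$ tend to $c^0$, and that they have thermodynamic sequences whose mean states tend pointwise to $\omega$. Then the limit points of the corresponding means of $f$ tend to $\lim_\ell\omega(X_\ell)$ as $n\to\infty$.
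\end{cor}

\section{Proof of Theorem~\ref{thm:signal}}\label{sec:signal}

We use the linear form of the equations~\cite{BG}. Let $\QQ$ be the Wiener measure on records, $\FF_t$ the filtration of the record, and $\Phi_t$ the flow of
\begin{equation}\label{eq:lin}
d\widetilde\rho_t=\LL(\widetilde\rho_t)\,dt+\sum_\mu\MM_\mu(\widetilde\rho_t)\,dy_t^\mu .
\end{equation}
The map $\Phi_t$ is completely positive, and $\EE_\QQ\Phi_t$ preserves the trace. The law $\PP$ of the record has density $\Tr\Phi_t\rho_0$ on $\FF_t$. The states $\rho_t$ and $\widehat\rho_t$ are the normalizations of $\Phi_t\rho_0$ and $\Phi_t\widehat\rho_0$. Dropping the terms $L'_\nu\widetilde\rho L_\nu'^\dag$ shows that $\Phi_t$ dominates the conjugation by an invertible matrix. Hence these traces are positive, and invertible states stay invertible.

The proof has two steps. We first record how relative entropy decreases when the model is exact. We then bound the cost of cutting the system along the boundary of $B$.

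\medskip
\noindent{\bf Step 1.} The following consequence of data processing is the quantum form of the estimate of~\cite{COC}; compare~\cite{BL}.

\begin{lem}\label{lem:dpi}
Put $e(\rho,\tau)=\frac12\sum_\mu(m_\mu(\rho)-m_\mu(\tau))^2$. The solutions of~\eqref{eq:sme} and~\eqref{eq:usual} satisfy
\begin{equation}\label{eq:dpi}
\EE D(\rho_t\|\widehat\rho_t)+\EE\int_0^te(\rho_s,\widehat\rho_s)\,ds\leq D(\rho_0\|\widehat\rho_0).
\end{equation}
The second term is the relative entropy on $\FF_t$ of the record laws generated by $\rho_0$ and $\widehat\rho_0$. If $\mathcal G$ is the generator of the diffusion $(\rho_t,\widehat\rho_t)$, then $\mathcal GD+e\leq0$ at every pair of invertible states.
\end{lem}

\begin{proof}
For a finite partition $(E_j)$ of the space of records into sets of $\FF_t$, the map $X\mapsto\bigoplus_j\EE_\QQ(1_{E_j}\Phi_tX)$ is completely positive and trace preserving. Such maps do not increase relative entropy~\cite{Lin}. The function $\Tr X(\log X-\log Y)-\Tr X+\Tr Y$ is nonnegative and lower semicontinuous on pairs of positive matrices. Refining the partition and using martingale convergence and Fatou's lemma, we get
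\[
D(\rho_0\|\widehat\rho_0)\geq\EE_\QQ\Tr\big[\Phi_t\rho_0\,(\log\Phi_t\rho_0-\log\Phi_t\widehat\rho_0)\big]
=\EE D(\rho_t\|\widehat\rho_t)+\EE\log\frac{\Tr\Phi_t\rho_0}{\Tr\Phi_t\widehat\rho_0}.
\]
Since $d\log\Tr\Phi_t\rho_0=\sum_\mu\big(m_\mu(\rho_t)\,dy^\mu_t-\frac12m_\mu(\rho_t)^2dt\big)$, and likewise for $\widehat\rho_0$, the last term equals $\EE\int_0^te\,ds$.

Near a pair of invertible states $D$ is smooth. Choose a smooth function $0\leq\chi\leq D$ that equals $D$ near this pair. Then~\eqref{eq:dpi}, started at the pair, holds with $\chi$ in place of $D$. Differentiating at $t=0$ gives the last assertion.
\end{proof}

\noindent{\bf Step 2.} For $\sigma>0$, the derivative of the logarithm at $\sigma$ is
\[
\mathcal T_\sigma(X)=\int_0^\infty(\sigma+r)^{-1}X(\sigma+r)^{-1}dr .
\]
This map is positive, $\mathcal T_\sigma(\sigma)=\II$, and $\mathcal T_\sigma(i[P,\sigma])=i[P,\log\sigma]$ for Hermitian $P$.

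\begin{lem}\label{lem:comm}
Let $\sigma>0$ and $P=P^\dag$ act on one space, and let $Q=Q^\dag$ act on another, with $\|Q\|\leq\kappa$. Then
\[
i[P,\log\sigma]\otimes Q-\kappa\,\mathcal T_\sigma(P\sigma P-\sigma)\otimes\II\leq2\kappa\,\II .
\]
\end{lem}

\begin{proof}
Expanding $(P\pm i)\sigma(P\pm i)^\dag\geq0$ gives $\pm i[P,\sigma]\leq P\sigma P+\sigma$. Applying $\mathcal T_\sigma$, we obtain $\pm i[P,\log\sigma]\leq\mathcal T_\sigma(P\sigma P-\sigma)+2\II$. By convexity the sign may be replaced by any number in $[-1,1]$. Now diagonalize $Q$.
\end{proof}

Suppose first that $\rho_0$ is invertible, and put $B'=V\setminus B$. For the proof only, we run a second local filter $\sigma'_t$ on $B'$. It uses the true couplings inside $B'$ with zero tolerance, it uses the same $\kappa_a$ as $\sigma_t$ for the terms meeting both $B$ and $B'$, and it starts from $\rho_0^{B'}$.

The two filters read different detectors. Therefore $\tau_t=\sigma_t\otimes\sigma_t'$ solves~\eqref{eq:usual} with $\LL$ replaced by $\LL_B+\LL_{B'}$. The drift of $D(\rho_t\|\tau_t)$ is thus
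\[
\mathcal GD(\rho_t,\tau_t)+\Tr(\rho_tY_t),\qquad Y_t=-\mathcal T_{\tau_t}\big((\LL_B+\LL_{B'}-\LL)\tau_t\big).
\]
We have $\log\tau=\log\sigma\otimes\II+\II\otimes\log\sigma'$, and so $\mathcal T_\tau(X\otimes\sigma')=\mathcal T_\sigma(X)\otimes\II$. It follows that $Y$ is the sum, over the terms meeting $B$, of
\[
i[P_a^B,\log\sigma]\otimes(\widehat c_a-c_a)P_a^{B'}-\kappa_a\mathcal T_\sigma(P_a^B\sigma P_a^B-\sigma)\otimes\II ,
\]
plus the same expression with $(B,\sigma)$ and $(B',\sigma')$ exchanged for those terms that also meet $B'$. Lemma~\ref{lem:comm} gives $Y\leq4\sum_a\kappa_a\,\II$. By Lemma~\ref{lem:dpi}, the drift of $D(\rho_t\|\tau_t)$ is at most $-e(\rho_t,\tau_t)+4\sum_a\kappa_a$.

Stop the process when an eigenvalue of $\rho_t$ or $\tau_t$ reaches $1/n$, take expectations, use $D\geq0$, and let $n\to\infty$. This yields
\[
\EE\int_0^Te(\rho_t,\tau_t)\,dt\leq D(\rho_0\|\tau_0)+4T\sum_a\kappa_a .
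\]
With $S$ the von Neumann entropy, the triangle inequality $S(\rho_0^{B'})\leq S(\rho_0)+S(\rho_0^B)$ gives
\[
D(\rho_0\|\tau_0)=|B|\log q+S(\rho_0^{B'})-S(\rho_0)\leq2|B|\log q .
\]
Keeping only the detectors of $B$ in $e$ proves the theorem for invertible $\rho_0$.

For general $\rho_0$, write the expectation under $\QQ$, with density $\Tr\Phi_t\rho_0$. The integrand is nonnegative and continuous in $\rho_0$, so Fatou's lemma completes the proof.\qed

\section{Proof of Theorem~\ref{thm:state}}\label{sec:state}

We run the local filter with $(\widehat c_a,\kappa_a)=(c_a^0,1/\ell)$ for the terms inside $B$, and $(\widehat c_a,\kappa_a)=(0,|c_a^0|+1/\ell)$ for the terms crossing its boundary. For $T\geq\ell$, Theorem~\ref{thm:signal} gives
\begin{equation}\label{eq:budget}
\int_0^T\sum_{\mu\in B}\EE\big(m_\mu(\rho_t)-m_\mu(\sigma_t)\big)^2dt\leq C\ell^{d-1}T .
\end{equation}
This is small per site but not in total, so the usual passage from signals to states by observability does not apply. Indeed, two laws on a large product space can have bounded relative entropy while all their one-site marginals differ. We overcome this in three steps.
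\begin{itemize}
\item We represent $\Tr(O_x\rho_t)$, up to a small bias, as the mean of a very noisy statistic $u_x$ of a short piece of the record.
\item We show that the noises of these statistics concentrate as if they were independent, whatever the state.
\item We remove the noise by least squares, with a penalty supplied by the local filter.
\end{itemize}
The pieces have length $h=\ell^{-\theta}$, so that $1/\ell=h^{4k+1}$. We may assume that $\ell$ is large, since otherwise the bounds hold by enlarging $C$.

\medskip
\noindent{\bf Step 1.} Fix an expression of $O$ as an element of $\OO_k$. Let $U_0$ be a cube containing $A$ and the detectors that occur in this expression. Let $U$ and $U^+$ be its neighborhoods of radii $2kR$ and $(2k+1)R$. Let $\KK_0$ be the part of $\LL_0^*$ made of the terms supported in $U$. For a real vector $\varphi$ indexed by the detectors of $U_0$, put
\[
\KK_\varphi=\KK_0+i\sum_\mu\varphi_\mu\MM_\mu^* .
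\]
These maps act on a fixed finite-dimensional space. A product of $j$ of them, applied to $\II$, is supported within distance $jR$ of $U_0$. Hence $O$ is a complex linear combination of operators $\KK_{\varphi_1}\cdots\KK_{\varphi_j}\II$, where $j\leq k$ and each $\varphi_i$ is zero or a coordinate vector.

Replace each $\KK_\varphi$ by $(k/h)(e^{h\KK_\varphi/k}-1)$, which differs from it by at most $Ch$, and expand the products. Since $\KK_0\II=0$, each product of exponentials can be completed on the right to exactly $k$ factors. We obtain a finite sum with
\begin{equation}\label{eq:expand}
\Big\|O-\sum_p\lambda_pX_p(0)\Big\|\leq Ch,\qquad\sum_p|\lambda_p|\leq Ch^{-k}.
\end{equation}
Here $X_p$ solves $\dot X_p(s)=-\KK_{\varphi_p(s)}X_p(s)$ with $X_p(h)=\II$, for a step function $\varphi_p$ on $[0,h]$ with $|\varphi_p|\leq1$.

Write $\re$ for the Hermitian part, and define
\[
\mathcal E_p(s)=\exp\Big(i\int_0^s\varphi_p\cdot dy+\frac12\int_0^s|\varphi_p|^2dr\Big),\qquad u=\re\sum_p\lambda_p\mathcal E_p(h),
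\]
\[
G(s)=\re\sum_p\lambda_p\Big(\mathcal E_p(s)X_p(s)-e^{-s\KK_0}X_p(0)\Big).
\]
Both $|u|$ and $\|G(s)\|$ are bounded by a number $M\leq Ch^{-k}$. Moreover
\begin{equation}\label{eq:ends}
G(0)=0,\qquad G(h)=u\,\II-O',\qquad\|O'-O\|\leq Ch,
\end{equation}
with $O'$ deterministic and supported in $U$. Since $d\mathcal E_p=i\mathcal E_p\,\varphi_p\cdot dy$, there are bounded Hermitian processes $G^\mu$ such that
\begin{equation}\label{eq:dG}
dG=-\Big(\KK_0G+\sum_{\mu\in U_0}\MM_\mu^*G^\mu\Big)ds+\sum_{\mu\in U_0}G^\mu dy^\mu .
\end{equation}

Suppose that $U^+\subset B$, and let $\LL^*$ be the true generator in the Heisenberg picture. The residual $N=(\LL^*-\KK_0)G$ is supported in $U^+$, and it comes only from Hamiltonian terms. The terms inside $U$ contribute at most $CM/\ell$. The other terms commute with all operators supported within distance $(2k-1)R$ of $U_0$. So they commute with the terms of order less than $2k$ in the Dyson series of $X_p(s)$ and of $e^{-s\KK_0}X_p(0)$, and they contribute at most $Ch^{-k}h^{2k}$. Therefore
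\begin{equation}\label{eq:res}
\|N(s)\|\leq Ch^k .
\end{equation}

\medskip
\noindent{\bf Step 2.} Let $B^\circ=\{x:U^++x\subset B\}$. For $x\in B^\circ$, let $u_x,G_x,N_x$ be the above objects at the position $x$, and put $v_x=\Tr(O'_x\rho_h)$.

\begin{lem}\label{lem:conc}
There is $c>0$, depending only on the nominal model and on $A,k,O$, such that for every $\rho_0$ and every real vector $(w_x)_{x\in B^\circ}$ with $\max_x|w_x|\leq ch^k$,
\[
\log\EE\exp\sum_xw_x(u_x-v_x)\leq C\sum_x\big(h^{k+1}|w_x|+h^{-2k}w_x^2\big).
\]
\end{lem}

\begin{proof}
Split $B^\circ$ into a bounded number of classes, so that the cubes $U^++x$ of one class are disjoint. By H\"older's inequality it suffices to treat a vector $w$ supported in one class, with $M|w_x|\leq\frac12$. Put
\[
\Pi(s)=\prod_x\big(\II+w_xG_x(s)\big).
\]
The factors commute and are at least $\frac12\II$. They depend on different detectors, and no term of $\LL^*$ meets two of them. By~\eqref{eq:lin}, \eqref{eq:dG} and It\^o's formula, with $\widetilde\rho_s=\Phi_s\rho_0$,
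\[
\frac d{ds}\EE_\QQ\Tr\big(\widetilde\rho_s\Pi(s)\big)=\sum_xw_x\,\EE_\QQ\Tr\Big(\widetilde\rho_s\,N_x(s)\prod_{x'\neq x}\big(\II+w_{x'}G_{x'}(s)\big)\Big).
\]
The support of $N_x$ is disjoint from that of the product, so the term of index $x$ is at most $Ch^k|w_x|\,\EE_\QQ\Tr(\widetilde\rho_s\Pi(s))$ by~\eqref{eq:res}. As $\Pi(0)=\II$, Gronwall's lemma gives
\[
\EE\Tr\big(\rho_h\Pi(h)\big)\leq\exp\Big(Ch^{k+1}\sum_x|w_x|\Big).
\]
Finally, $1+z\geq e^{z-z^2}$ for $|z|\leq\frac12$, and $\Tr(\rho\,e^X)\geq e^{\Tr(\rho X)}$ for Hermitian $X$. With~\eqref{eq:ends}, these give
\[
\Tr\big(\rho_h\Pi(h)\big)\geq\exp\sum_x\big(w_x(u_x-v_x)-M^2w_x^2\big).\qedhere
\]
\end{proof}

Letting $w\to0$ in the lemma gives $|\EE(u_x-v_x)|\leq Ch^{k+1}$. Since $\|\LL^*O_x\|\leq C$, it follows that
\begin{equation}\label{eq:bias}
|\EE u_x-\Tr(O_x\rho_0)|\leq Ch .
\end{equation}

\medskip
\noindent{\bf Step 3.} Let $t_j=jh$, and consider the interval $[t_j,t_{j+1}]$. Let $u$ and $v$ be the vectors indexed by $B^\circ$ defined as above on this interval, and put $\bar u=\EE(u\,|\,\FF_{t_j})$. By the Markov property, Lemma~\ref{lem:conc} and~\eqref{eq:bias} hold conditionally on $\FF_{t_j}$, with $\rho_{t_j}$ in place of $\rho_0$.

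Let $\pi$ be the law that $u$ would have if the record of $B$ were produced by the model $\LL_B$, started from $\sigma_{t_j}$. Put
\[
\Gamma(w)=\log\int e^{w\cdot u'}\pi(du'),\qquad\Gamma^*(z)=\sup_w\big(w\cdot z-\Gamma(w)\big).
\]
Our estimate is the unique minimizer
\begin{equation}\label{eq:prox}
\widehat u=\operatorname*{argmin}_z\Big(\frac1{2\ell}|u-z|^2+\Gamma^*(z)\Big).
\end{equation}
It depends only on the record of $B$ up to time $t_{j+1}$. For $t\in[t_{j+1},t_{j+2})$ and $x\in B^\circ$, let $\check o_{x,t}$ be the point of $[-\|O\|,\|O\|]$ nearest to $\widehat u_x$. For the remaining $(x,t)$, put $\check o_{x,t}=0$.

The analysis follows the pattern of PAC-Bayesian bounds with a ghost sample~\cite{Cat}, the ghost being $v$.

\begin{lem}\label{lem:oracle}
Put $\beta_j=\int_{t_j}^{t_{j+1}}\sum_{\mu\in B}(m_\mu(\rho_t)-m_\mu(\sigma_t))^2dt$. Then
\[
\EE|\widehat u-\bar u|^2\leq\EE|v-\bar u|^2+\ell\,\EE\beta_j+C\ell^dh .
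\]
\end{lem}

\begin{proof}
We work conditionally on $\FF_{t_j}$, so that $\pi$ and $\bar u$ are fixed. By Girsanov's theorem, change the drift of $y^\mu$ on $[t_j,t_{j+1}]$ from $m_\mu(\rho_t)$ to $m_\mu(\sigma_t)$ for all $\mu\in B$. Under the new measure the record of $B$ is that of the model $\LL_B$, so $u$ has law $\pi$. The relative entropy of the old measure with respect to the new one is $\frac12\EE\beta_j$. The entropy inequality gives $w\cdot\bar u\leq\Gamma(w)+\frac12\EE\beta_j$ for all $w$, that is,
\begin{equation}\label{eq:cheap}
\Gamma^*(\bar u)\leq\tfrac12\EE\beta_j .
\end{equation}

By~\eqref{eq:prox}, $(u-\widehat u)/\ell$ is a subgradient of $\Gamma^*$ at $\widehat u$. Hence
\[
|\widehat u-\bar u|^2\leq(u-\bar u)\cdot(\widehat u-\bar u)+\ell\,\Gamma^*(\bar u)-\ell\,\Gamma^*(\widehat u).
\]
Write $u-\bar u=(u-v)+(v-\bar u)$. We have $(v-\bar u)\cdot(\widehat u-\bar u)\leq\frac12|v-\bar u|^2+\frac12|\widehat u-\bar u|^2$. By the definition of $\Gamma^*$, we also have $(u-v)\cdot\widehat u-\ell\,\Gamma^*(\widehat u)\leq\ell\,\Gamma((u-v)/\ell)$. Therefore
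\begin{equation}\label{eq:oracle}
|\widehat u-\bar u|^2\leq|v-\bar u|^2+2\ell\,\Gamma^*(\bar u)+2\ell\log\int e^{(u-v)\cdot(u'-\bar u)/\ell}\,\pi(du').
\end{equation}
In the last term, move the expectation inside the logarithm and the integral, by Jensen's inequality and Fubini's theorem. Then apply Lemma~\ref{lem:conc} to $w=(u'-\bar u)/\ell$. This is allowed for large $\ell$, since $|w_x|\leq2M/\ell\leq Ch^{3k+1}$. The expectation of the last term of~\eqref{eq:oracle} is thus at most $C\ell\,|B^\circ|\,h^{4k+2}\leq C\ell^dh$. We conclude with~\eqref{eq:cheap}.
\end{proof}

It remains to see that $o_x(t)=\Tr(O_x\rho_t)$ varies slowly on average. This is a bounded semimartingale with bounded drift. It\^o's formula for $o_x^2$ shows that its expected quadratic variation on $[0,t]$ is at most $C(1+t)$, however many detectors drive it. Consequently
\begin{equation}\label{eq:slow}
\sum_{j:\,t_{j+1}\leq T}\ \sup_{t\in[t_j,t_{j+2}]}\EE\big(o_x(t)-o_x(t_j)\big)^2\leq CT .
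\end{equation}
On the $j$-th interval, \eqref{eq:ends} and~\eqref{eq:bias} give $|v_x-o_x(t_{j+1})|\leq Ch$ and $|\bar u_x-o_x(t_j)|\leq Ch$. Sum Lemma~\ref{lem:oracle} over the at most $T/h$ intervals with $t_{j+1}\leq T$. By~\eqref{eq:budget} and~\eqref{eq:slow},
\[
\sum_j\EE|\widehat u-\bar u|^2\leq C\ell^dT .
\]
Using~\eqref{eq:slow} once more, we find
\[
\sum_{x\in B^\circ}\int_h^T\EE\big(o_x(t)-\check o_{x,t}\big)^2dt\leq Ch\,\ell^dT .
\]
The remaining pairs $(x,t)$ form a fraction at most $C/\ell+h/T\leq Ch$ of $B_A\times[0,T]$. This proves~\eqref{eq:obs}.

If $A$ is observable at order $k$, apply~\eqref{eq:obs} to a Hilbert--Schmidt orthonormal basis of Hermitian operators on $A$. Assemble the estimates into a matrix, and project it onto the convex set of states. This gives the first bound in~\eqref{eq:red}. The second follows from $1-F(\rho,\sigma)\leq\|\rho-\sigma\|_1\leq q^{|A|/2}\|\rho-\sigma\|_2$ and the Cauchy--Schwarz inequality.\qed

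\section{Proofs of Theorems~\ref{thm:usual} and~\ref{thm:linear}}\label{sec:cons}

\begin{proof}[Proof of Theorem~\ref{thm:usual}]
As above, it suffices to bound the mean of the squared Hilbert--Schmidt distance.

In case (i), the linearity of $\Phi_t$ and Bayes' formula give $\widehat\rho_t=\EE(\rho_t\,|\,\FF_t)$. So $\widehat\rho_t^{\,A+x}$ has a mean-square error no larger than that of $\check\rho_{x,t}$, and~\eqref{eq:red} applies.

In case (ii), restart the estimates $\check\rho_{x,t}$ on each interval $[j\ell,(j+1)\ell]$, for $0\leq j<n=\lceil T/\ell\rceil$. Let $\zeta_j\in[0,1]$ be the pathwise average of $\frac12\|\widehat\rho_t^{\,A+x}-\check\rho_{x,t}\|_2^2$ over $B_A$ and this interval. Under the record law $\widehat\PP$ generated by $\widehat\rho_0$, the filter $\widehat\rho_t$ is the true state. Hence $\widehat\EE(\zeta_j\,|\,\FF_{j\ell})\leq C\ell^{-\theta}$ by~\eqref{eq:red}. As $e^\zeta\leq1+2\zeta$ on $[0,1]$, we get $\log\widehat\EE\exp\sum_j\zeta_j\leq Cn\ell^{-\theta}$. The entropy inequality and Lemma~\ref{lem:dpi} then give
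\[
\EE\sum_j\zeta_j\leq Cn\ell^{-\theta}+D(\rho_0\|\widehat\rho_0).
\]
Divide by $n$, apply~\eqref{eq:red} to $\rho_t$ on each interval, and use the triangle inequality.
\end{proof}

For Theorem~\ref{thm:linear} we need a Lieb--Robinson bound~\cite{LR,Pou} for the law of a record. We include the proof.

\begin{lem}\label{lem:cone}
There is $K$, depending only on the nominal model, with the following property. Let $\phi$ be a real function of the record of $B$ on $[0,\ell]$, with $|\phi|\leq1$. Then there is a Hermitian $X$, supported in the $K\ell$-neighborhood $B^+$ of $B$ and of norm at most $1$, such that $|\EE\phi-\Tr(X\rho_0)|\leq C/\ell$ for every $\ell^{-d-2}$-close system on $V\supset B^+$ and every $\rho_0$.
\end{lem}

\begin{proof}
Let $\Psi_{s,t}$ be the flow of~\eqref{eq:lin} from $s$ to $t$ in which only the stochastic terms with $\mu\in B$ are kept. The record of $B$ has density $\Tr\Psi_{0,\ell}\rho_0$. For Hermitian $Y$, put $n_s(Y)=\EE_\QQ|\Tr\Psi_{s,\ell}Y|$, so that $n_s(Y)\leq\|Y\|_1$. If $\Psi'$ is the flow for other couplings $c'_a$, variation of constants and independence of the increments of $y$ give
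\begin{equation}\label{eq:duh}
\EE_\QQ\big|\Tr(\Psi_{s,\ell}-\Psi'_{s,\ell})Y\big|\leq\sum_a|c_a-c'_a|\int_s^\ell\EE_\QQ\,n_r\big(i[P_a,\Psi'_{s,r}Y]\big)\,dr .
\end{equation}
Note also that $\EE_\QQ\|\Psi'_{s,r}Y\|_1\leq\|Y\|_1$.

Put $g_0=1$. For $m\geq1$, let $g_m(s)$ be the supremum of $n_s(Y)$ over Hermitian $Y$ with $\|Y\|_1\leq1$ whose partial trace $\Tr_xY$ vanishes for some site $x$ at distance at least $mR$ from $B$.

The partial trace of $i[P_a,Y]$ over $S_a$ vanishes. Replace the sites of $S_a$ by maximally mixed ones, one at a time, and take successive differences. This writes $i[P_a,Y]=\sum_{x\in S_a}Y^{(x)}$ with $\Tr_xY^{(x)}=0$ and $\|Y^{(x)}\|_1\leq4\|Y\|_1$. Thus
\begin{equation}\label{eq:far}
n_s(i[P_a,Y])\leq4|S_a|\,g_m(s)\,\|Y\|_1\qquad\text{if }\operatorname{dist}(S_a,B)\geq mR .
\end{equation}

Let $\Tr_xY=0$ with $x\notin B$, and obtain $c'$ by deleting the terms that contain $x$. Then $\Tr_x\Psi'_{s,\ell}Y=0$. So~\eqref{eq:duh} and~\eqref{eq:far} give $g_m(s)\leq C_1\int_s^\ell g_{m-1}(r)\,dr$, and hence $g_m\leq\min\big(1,(C_1\ell)^m/m!\big)$.

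Now take $c'_a=c_a^0$ when $S_a\subset B^+$, and $c'_a=0$ otherwise. For these couplings the expectation of $\phi$ is $\Tr(X\rho_0)$, where $X$ is supported in $B^+$, is independent of $V$, and has norm at most $1$. By~\eqref{eq:duh} and~\eqref{eq:far},
\[
|\EE\phi-\Tr(X\rho_0)|\leq C\ell\Big(|B^+|\,\ell^{-d-2}+\sum_{m\geq K\ell/R-2}(\ell+m)^d\,\frac{(C_1\ell)^m}{m!}\Big).
\]
This is at most $C/\ell$ once $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\phi$ be the pathwise average of $f(\check\rho_{x,t})$ over $B_A\times[0,\ell]$. It is a function of the record of $B$, bounded by $\sup|f|$. By~\eqref{eq:red} and Jensen's inequality, $\EE\phi$ is within $C\ell^{-\alpha\theta/2}$ of $\av{f(\rho_t^{A+x})}_{B,\ell}$. Apply Lemma~\ref{lem:cone} to a multiple of $\phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thermo}]
Fix $\ell$, and take a thermodynamic sequence with mean state $\omega'$ for couplings within $\ell^{-d-2}$ of $c^0$. By the Markov property, Theorem~\ref{thm:linear} applies from every starting time, to every translate of $B^+$ inside $V_j$. Average over these times and translates. The edge effects vanish as $j\to\infty$, so
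\begin{equation}\label{eq:limit}
\limsup_j\Big|\av{f(\rho_t^{A+x})}_{V_j,T_j}-\omega'(X_\ell)\Big|\leq C\ell^{-\alpha\theta/2}.
\end{equation}
For the nominal couplings this holds for all large $\ell$, which proves the first assertion. For the second, let $n\to\infty$ in~\eqref{eq:limit} at fixed $\ell$, and then let $\ell\to\infty$.
\end{proof}

\section{Examples}\label{sec:ex}

Take $q=2$, with Pauli matrices $\sX,\sY,\sZ$, a rate $\gamma>0$ and an efficiency $0<\eta\leq1$. We consider two families.
\begin{itemize}
\item[(a)] \emph{Heterodyne detection of fluorescence.} Each site has the two detectors $L_{x,1}=\sqrt{\eta\gamma/2}\,\mathsf S_x$ and $L_{x,2}=iL_{x,1}$, where $\mathsf S=(\sX-i\sY)/2$. The translation-invariant finite-range Hamiltonian and on-site losses are arbitrary.
\item[(b)] \emph{The monitored mixed-field Ising model.} Here $L_x=\sqrt{\eta\gamma}\,\sZ_x$, $L'_x=\sqrt{(1-\eta)\gamma}\,\sZ_x$ and
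\[
H=\sum_x(g\sY_x+b\sZ_x)+J\sum_{x\sim x'}\sZ_x\sZ_{x'},
\]
where the last sum runs over the edges of $\ZZ^d$. We assume $g\neq0$ and $b\notin\{0,\pm J,\dots,\pm2dJ\}$. This is a lattice of the qubits simulated in~\cite{AMR}, with a longitudinal field and an interaction added.
\end{itemize}

\begin{prop}\label{prop:ex}
In both families, every finite set is observable at some finite order.
\end{prop}

\begin{proof}
Put $\OO=\bigcup_k\OO_k$. We show that $\OO$ contains every Pauli string.

\medskip
\noindent{\bf Case (a).} Let $Q\in\OO$ act trivially at $x$. Then $\MM_{x,1}^*Q$, $\MM^*_{x,2}Q$ and $(\MM^*_{x,1})^2Q$ are nonzero multiples of $\sX_xQ$, $\sY_xQ$ and $(\II+\sZ_x)Q$. The claim follows by induction on the support.

\medskip
\noindent{\bf Case (b).} Call the \emph{type} of a string the set of sites at which it has an $\sX$ or a $\sY$. The space $\OO$ is invariant under $Q\mapsto\frac12\{\sZ_x,Q\}$. So it contains all strings of empty type. The square of this map projects onto the strings whose type omits $x$. So $\OO$ is also invariant under the projection $\pi_S$ onto the strings of type $S$.

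Let $S\neq\emptyset$, and suppose that $\OO$ contains all strings whose type has fewer elements. For a string $\sX_xQ$ of type $S$, with $Q$ trivial at $x$, we have $\pi_S\LL_0^*(\sZ_xQ)=-2g\,\sX_xQ$. Hence $\OO$ contains the strings of type $S$ with at least one $\sX$.

Now fix $x\in S$, write $\sY_S=\prod_{x'\in S}\sY_{x'}$, and let $Q$ be a real polynomial in the $\sZ_{x'}$ with $x'\notin S$. Modulo the strings just obtained,
\[
\pi_S\LL_0^*\big(\sX_x\sY_{S\setminus\{x\}}Q\big)=-2\,\sY_S\Big(b+J\sum_{x'\sim x,\ x'\notin S}\sZ_{x'}\Big)Q .
\]
By the assumption on $b$, the bracket is invertible in the algebra of such polynomials. This gives the remaining strings of type $S$.
\end{proof}

Theorems~\ref{thm:state}--\ref{thm:linear} therefore apply to these models at every positive rate and efficiency. For the Ising model the mean state can be identified.

\begin{cor}\label{cor:ising}
Consider model (b) in any dimension. Let $A$ be finite, and let $f$ be a H\"older function on the states of $A$, for instance the von Neumann entropy. Then $\av{f(\rho_t^{A+x})}_{V_j,T_j}$ has the same limit along all thermodynamic sequences. This limit is H\"older continuous in $\gamma$ at every $\gamma>0$.
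\end{cor}

\begin{proof}
We show that every mean state $\omega$ is the normalized trace. Put $\bar\rho_t=e^{t\LL}\rho_0$. If $\rho_0$ is invertible, Pinsker's inequality gives
\[
\frac d{dt}S(\bar\rho_t)=\gamma\sum_xD(\sZ_x\bar\rho_t\sZ_x\|\bar\rho_t)\geq\frac\gamma2\sum_x\|\sZ_x\bar\rho_t\sZ_x-\bar\rho_t\|_1^2 .
\]
The average of $\|\sZ_x\bar\rho_t\sZ_x-\bar\rho_t\|_1^2$ over $V\times[0,T]$ is thus at most $2\log2/(\gamma T)$. By continuity this holds for every $\rho_0$. So $\omega$ vanishes on the strings of nonempty type.

Since $\omega$ is a limit of time averages, $\omega\circ\LL_0^*=0$. If $Q$ is a string of empty type that is trivial at $x$, then $\LL_0^*(\sX_xQ)$ equals $2g\,\sZ_xQ$ plus strings of nonempty type. Hence $\omega(\sZ_xQ)=0$, and $\omega$ is the normalized trace. Every thermodynamic sequence therefore has this mean state, and Corollary~\ref{cor:thermo} gives the common limit.

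After a change of time scale, replacing $\gamma$ by $\gamma'$ amounts to multiplying $H$ by $\gamma/\gamma'$. For $\gamma'$ near $\gamma$, apply~\eqref{eq:limit} to both models with $\ell$ of order $|\gamma-\gamma'|^{-1/(d+2)}$. They have the same mean state, so the two limits differ by at most $C|\gamma-\gamma'|^{\alpha\theta/(2d+4)}$.
\end{proof}

In particular, the limit is the same for pure and for maximally mixed initial states, and it does not depend on how fast $T_j$ grows with the volume.

\section{Concluding remarks}\label{sec:end}

The results concern regions of fixed size. They do not assert that the global fidelity converges quickly, or that the entanglement per unit volume is continuous. They also allow singular derivatives of local quantities. They are therefore compatible with a continuous measurement-induced transition.

Some assumption such as observability is needed in Theorem~\ref{thm:state}, since no record can reveal the state of a qubit that is neither coupled nor measured. The exponent $\theta$ has not been optimized, and the local filter has dimension $q^{\ell^d}$. The cost is thus linear in the volume, but it grows very fast with the required accuracy.

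Three questions remain open. The first is whether the averages in space and time can be removed under natural assumptions. The second is whether the time in Theorem~\ref{thm:usual}(ii) can be made independent of $|V|$ for the maximally mixed guess and the worst initial state. Our bound is linear in $|V|$ in that case, although the estimates of Theorem~\ref{thm:state} have no such dependence. The third is the extension to detectors and dissipators acting on several sites, which calls for a substitute for Lemma~\ref{lem:comm}.

\end{document}
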